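# On Nesting Blocks in Conjunctions of $Horn^{\supset}$ Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the language $Horn^{\supset}$ the body of a clause may contain a block of local clauses, whose bodies may contain blocks in turn. We show that each further level of nesting makes propositional programs exponentially more succinct. We also show that rewriting a program of size $s$ with $d$ levels costs $2^{s^{\Theta(1/(d+1))}}$ in the worst case, for $d$ up to order $\log s/\log\log s$.

## 1 Introduction

Embedded implications give logic programs a block structure: the goal $D\supset G$ asks for a proof of $G$ with the help of the local clauses $D$. The language $Horn^{\supset}$ [1, 8] provides this construct with static scope.

Blocks can be removed if the signature may be enlarged [13]. Over a fixed signature their removal is expensive. Gaintzarain, Hermo and Navarro [6], while studying learnability, proved that every propositional $Horn^{\supset}$ program is equivalent to a $Horn$ program, and that this program may have to be exponentially larger. Later work translated the language into boolean circuits and formulas [4, 5].

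The example in [6] has only one level of blocks. Our aim is to decide whether anything is gained by placing blocks inside blocks. We have not found this question in the literature.

The depth hierarchy for monotone formulas [11] does not answer it, since a single block with one spare variable per gate evaluates any monotone circuit. Moreover, a goal with $d$ levels and $n$ variables can run for about $n^d$ sequential steps, whereas every monotone function has a circuit of height $O(n)$. Trade-offs between size and height in this range are called *supercritical*. The first ones are due to Göös, Maystre, Risse and Sokolov [9] and to de Rezende, Fleming, Janett, Nordström and Pang [3]. The former starts from circuits of quasipolynomial size, and the latter, for circuits of polynomial size, gives a polynomial gap. To separate consecutive levels exponentially we need a computation that reuses its $n$ variables and gains almost a full factor $n$ of unavoidable steps with each level.

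The paper is organized as follows. Sections 2 and 3 contain the preliminaries on circuits and on $Horn^{\supset}$. In Section 4 we translate any program of size $s$ into one with $d$ levels and size $s^{O(s^{1/(d+1)}+d)}$, without new variables. In Section 5 we bound the height of circuits for shallow goals. In Section 6 we obtain the main result: for every $d$, programs with $d+1$ levels are exponentially more succinct than programs with $d$ levels, even if the latter may use almost $n^{1+1/(d+1)}$ variables. We also show there that the translation of Section 4 is optimal up to the constant in the exponent of $s$. Section 7 lists some remaining questions.

## 2 Circuit preliminaries

Logarithms are to base 2, and $[k]=\{1,\dots,k\}$.

### 2.1 Monotone circuits

A *monotone circuit* is an acyclic graph whose nodes are inputs, constants, and binary $\wedge$ and $\vee$ *gates*, with one node chosen as output. The *height* of a node is the length of a longest path ending in it. The height of the circuit is the largest height of a node. We identify an input vector with the set $I$ of its true variables, and write $g(I)$ for the value of the node $g$.

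### 2.2 Spread families

We use Janson's inequality in the following form [10, Chapter 2]. Let $\mathcal F$ be a nonempty family of nonempty subsets of a finite set $X$, and let $y:X\to\{0,1\}$ be uniformly random. The probability that $y$ is identically 1 on no member of $\mathcal F$ is at most $\exp(-\mu^2/(2\Delta))$, where
$$\mu=\sum_{U\in\mathcal F}2^{-|U|},\qquad \Delta=\sum_{U,U'\in\mathcal F,\ U\cap U'\neq\emptyset}2^{-|U\cup U'|}.$$
The second sum is over ordered pairs and includes those with $U=U'$.

The next lemma is known. It combines Rossman's use of Janson's inequality [16] with the removal of signs in [12].

**Lemma 1.** *Let $\mathcal F$ be a nonempty family of $\ell$-element subsets of $X$, and let $\kappa\ge2\ell\ge2$. Suppose that every nonempty set $Z$ is contained in at most $\kappa^{-|Z|}|\mathcal F|$ members of $\mathcal F$. Assign a pattern $\pi_U:U\to\{0,1\}$ to each $U\in\mathcal F$. Then a uniformly random $y$ extends none of the patterns with probability at most $\exp(-\kappa/(8\ell))$.*

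*Proof.* Take an element of $X$ and change its value to 1 in all patterns that mention it. This does not decrease the probability in question. Indeed, fix $y$ elsewhere. If a pattern that omits the element is matched, nothing changes. Otherwise the number of values of the element that complete some pattern stays 0, stays 1, or drops from 2 to 1.

We may therefore suppose that all patterns are identically 1. Then
$$\frac{\Delta}{\mu^2}\le\max_{U\in\mathcal F}\sum_{\emptyset\ne Z\subseteq U}(2/\kappa)^{|Z|}=(1+2/\kappa)^\ell-1\le\frac{4\ell}{\kappa},$$
and Janson's inequality gives the bound. ∎

## 3 The language $Horn^{\supset}$ and its levels

We work with the propositional language, as presented in [6].

### 3.1 The syntax

Fix a finite signature $\Sigma$. *Goals* $G$, *clauses* $C$ and *programs* $D$ are given by
$$G::=v\mid G_1\wedge G_2\mid D\supset G\qquad C::=v\mid G\to v\qquad D::=C_1\wedge\dots\wedge C_q$$
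with $v\in\Sigma$. A clause $v$ is a *fact*. A clause $G\to v$ is a *rule* with *body* $G$ and *head* $v$. A program occurring to the left of $\supset$ is a *block*.

For convenience we allow the empty conjunction $\top$, and regard it as the body of a fact. It can be eliminated from larger formulas without increasing either of the following measures.

**Definition 1.** *The* size *$|\varphi|$ is the number of occurrences of variables in $\varphi$. The* depth *of a variable is 0, the depth of a conjunction is the maximum over its conjuncts, and*
$$\mathrm{dp}(G\to v)=\mathrm{dp}(G),\qquad \mathrm{dp}(D\supset G)=\max\{\mathrm{dp}(D)+1,\ \mathrm{dp}(G)\}.$$

*Example 1.* The programs of depth 0 are the $Horn$ programs. The clause $C=(((v_1\to v_3)\wedge(v_2\to v_3))\supset v_3)\to v_4$ has depth 1, and $(C\supset v_4)\to v_5$ has depth 2.

One could also count nesting to the right of $\supset$. Our lower bounds hold under that convention too, since our hard programs have only a variable to the right of each $\supset$.

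### 3.2 The model semantics

An *interpretation* is a set $I\subseteq\Sigma$. We have $I\Vdash v$ when $v\in I$. The connectives $\wedge$ and $\to$ are classical, and
$$I\Vdash D\supset G\iff\text{every }J\text{ with }I\subseteq J\subseteq\Sigma\text{ and }J\Vdash D\text{ satisfies }J\Vdash G.$$
If $I\Vdash D$ we call $I$ a *model* of $D$. Formulas forced in the same interpretations are *equivalent*, and they can replace each other inside any formula.

Goals are *persistent*: if $I\Vdash G$ and $I\subseteq J$, then $J\Vdash G$ [1]. This has the following standard consequence.

**Proposition 1.** *Every program $D$ has a least model $\mathrm{cl}_D(I)$ containing $I$. Moreover, $I\Vdash D\supset G$ if and only if $\mathrm{cl}_D(I)\Vdash G$.*

*Proof.* Start from $I$ and keep adding the heads of clauses whose bodies are forced. The result is a model, and by persistence it lies inside every model containing $I$. The second assertion follows by persistence of $G$. ∎

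Our lower bounds apply to a notion weaker than equivalence, which permits new variables.

**Definition 2.** *A program $P'$ over $\Sigma'\supseteq\Sigma$* simulates *a program $P$ over $\Sigma$ if $\mathrm{cl}_{P'}(I)\cap\Sigma=\mathrm{cl}_P(I)$ for all $I\subseteq\Sigma$.*

## 4 Translating deep programs into shallow programs

In this section we reduce depth without changing the signature. As in Spira's balancing of formulas [17], we cut the syntax tree into small pieces. The difficulty is that a local rule may be called in many different interpretations. In the spirit of Bekić's principle for simultaneous fixed points [2], we show that it suffices to guess the order in which the cut rules become applicable.

Fix a goal $G$. Subgoals, clauses and blocks will mean occurrences in $G$. In a subgoal $D\supset H$, the block $D$ *governs* all clauses and subgoals lying in $D$ or in $H$, including $H$ itself.

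Let $S$ be a set of rules of $G$ and let $T\subseteq S$. For a subgoal or block $\varphi$, define $\varphi^T$ by treating the clauses of its blocks recursively as follows:

- a rule in $T$ is replaced by its head;
- a rule in $S\setminus T$ is deleted;
- any other clause $H\to v$ becomes $H^T\to v$.

If $C=(H\to v)$ belongs to $S$ and is governed by $D_1,\dots,D_r$, listed from the outermost, put
$$\mathit{Test}(C,T)=D_1^T\supset(D_2^T\supset\cdots(D_r^T\supset H^T)\cdots).$$

**Lemma 2.** *$I\Vdash G$ if and only if there are distinct $C_1,\dots,C_q\in S$, with $q\ge0$, such that $I$ forces*
$$\mathit{Test}(C_1,T_0)\wedge\dots\wedge\mathit{Test}(C_q,T_{q-1})\wedge G^{T_q},\tag{1}$$
*where $T_j=\{C_1,\dots,C_j\}$.*

*Proof.* For a subgoal $H$ governed by $D_1,\dots,D_r$, let $I_H=\mathrm{cl}_{D_r}(\cdots\mathrm{cl}_{D_1}(I)\cdots)$. Define $I_H^T$ in the same way from $D_1^T,\dots,D_r^T$. In a subgoal $D\supset H'$, the goal $H'$ and the bodies of the clauses of $D$ have the same governing blocks.

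($\Longleftarrow$) Let $T^*$ be the set of rules $H\to v$ in $S$ with $I_H\Vdash H$, and let $T\subseteq T^*$. We prove by induction on the subgoal $H$ that
$$I_H\Vdash H^T\ \text{ implies }\ I_H\Vdash H.\tag{2}$$
The only nontrivial case is $H=D\supset H'$. Let $K=I_{H'}=\mathrm{cl}_D(I_H)$. If a rule of $D$ belongs to $T$, then $K$ forces its body and so contains its head. If a clause $H''\to v$ of $D$ is outside $S$ and $K\Vdash (H'')^T$, then $K\Vdash H''$ by induction, so $v\in K$. Hence $K$ is a model of $D^T$. Now $I_H\Vdash H^T$ gives $K\Vdash(H')^T$, then $K\Vdash H'$ by induction, and finally $I_H\Vdash H$.

Suppose that $I\Vdash\mathit{Test}(C,T)$, where $C=(H\to v)$. We have just seen that the successive closures defining $I_H$ are models of $D_1^T,\dots,D_r^T$ respectively. Thus $I_H\Vdash H^T$, and $C\in T^*$ by (2). Consequently, if $I$ forces (1), then $T_j\subseteq T^*$ for all $j$. Applying (2) to $G$ and $T_q$ gives $I\Vdash G$.

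($\Longrightarrow$) Choose a maximal sequence $C_1,\dots,C_q$ for which $I$ forces all the goals $\mathit{Test}(C_j,T_{j-1})$, and put $T=T_q$. By maximality and Proposition 1, every rule $H\to v$ in $S$ with $I_H^T\Vdash H^T$ belongs to $T$. We prove by induction on $H$ that
$$I_H^T\Vdash H\ \text{ implies }\ I_H^T\Vdash H^T.$$
Again let $H=D\supset H'$, and put $K=\mathrm{cl}_{D^T}(I_H^T)$. Suppose that $K$ forces the body of a clause $H''\to v$ of $D$. By induction $K\Vdash(H'')^T$. If the clause is outside $S$, this gives $v\in K$. If it is in $S$, then it is in $T$, and again $v\in K$. Hence $K$ is a model of $D$. Now $I_H^T\Vdash H$ gives $K\Vdash H'$, then $K\Vdash(H')^T$, and finally $I_H^T\Vdash H^T$. Taking $H=G$ we obtain $I\Vdash G^T$. ∎

**Lemma 3.** *Let $p\ge2$ and $d\ge0$ be integers. A clause of size at most $s$ that contains at most $p^{d+1}$ rules, itself included, is equivalent to a program of depth at most $d$ and size at most $(p^ps)^{d+1}$.*

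*Proof.* Facts are trivial, so let the clause be $G\to v$. We use induction on $d$. We shall choose $S$ with $|S|<p$ such that each goal $\mathit{Test}(C,T)$ or $G^T$ is equivalent to a goal of depth at most $d$ and size at most $(s-1)(p^ps)^d$.

For $d=0$, let $S$ contain all rules of $G$. The blocks of these goals then consist of facts. Such a goal is equivalent to the conjunction of those of its variable subgoals that are not facts of a governing block.

For $d>0$, arrange the rules in a tree by containment, with root $G\to v$. While some non-root node has a subtree with more than $p^d$ nodes, put a lowest such node in $S$ and detach its subtree. Then $|S|<p$. Moreover, for each rule $H\to v'$ of $G$ outside $S$, the clause $H^T\to v'$ contains at most $p^d$ rules.

Call a clause *outer* if it lies in no other clause. Each outer clause of $\mathit{Test}(C,T)$ or $G^T$ is a fact or has the form just described. By induction we can replace it by a program of depth at most $d-1$ and size at most $(p^ps)^d$. The heads of the outer clauses, and the variables outside all clauses, come from distinct occurrences in $G$. There are at most $s-1$ of them, which gives the required size.

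By Lemma 2, $G\to v$ is equivalent to the conjunction of all rules with head $v$ and a body of the form (1). There are at most $(|S|+1)!\le p^{p-1}$ such rules. After the replacements each has size at most $p(s-1)(p^ps)^d+1\le ps(p^ps)^d$. ∎

**Theorem 1.** *Let $1\le d+1\le\log s$. Every program of size at most $s$ is equivalent, over the same signature, to a program of depth at most $d$ and size at most*
$$s^{\,2\lceil s^{1/(d+1)}\rceil+d+1}.$$

*Proof.* Apply Lemma 3 to each clause, with $p=\lceil s^{1/(d+1)}\rceil$. If the clauses have sizes $s_i$, the total size is at most $\sum_i(p^ps_i)^{d+1}\le(p^ps)^{d+1}$. Finally, $p^{d+1}\le2^{d+1}s\le s^2$. ∎

## 5 Shallow goals are monotone circuits of small height

A translation of goals into small monotone circuits was given in [5]. We need one whose height depends only logarithmically on the size of the goal, since that size may be exponential.

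**Lemma 4.** *A goal of depth at most $d$ and size at most $s$, over $n$ variables, is computed by a monotone circuit with at most $s^2(3n^2)^d$ gates and height at most $\lceil\log(s+1)\rceil(3n)^d$.*

*Proof.* Put $\ell=\lceil\log(s+1)\rceil$. We use induction on $d$. For $d=0$ the goal is a conjunction of variables.

For $d>0$, consider the *outer* blocks, those lying in no clause. We may suppose that they are nonempty, so there are at most $s$ of them. Write $D'\preceq D$ if $D'$ governs the clauses of $D$. The blocks $D'\preceq D$ form a chain of outer blocks ending in $D$. Given $I$, let $K_D$ be the result of closing $I$ successively under the blocks of this chain.

By Proposition 1, the goal is a conjunction of at most $s$ conditions of the form $v\in I$ or $v\in K_D$. We compute all the sets $K_D$ in parallel. Put $K_D^0=I$ and
$$K_D^{t+1}=I\cup\{v\mid\text{some }D'\preceq D\text{ has a clause }H\to v\text{ with }K_{D'}^t\Vdash H\}.$$
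By induction on $t$, we have $K_D^t\subseteq K_D^{t+1}\subseteq K_D$, and $K_{D'}^t\subseteq K_D^t$ whenever $D'\preceq D$.

We claim that $K_D^n=K_D$. Otherwise, for each $t\le n$ let $D_t\preceq D$ be the first block of the chain with $K_{D_t}^t\ne K_{D_t}$, and put $Z_t=K_{D_t}^t$. The set $Z_t$ contains the interpretation whose closure under $D_t$ is $K_{D_t}$, and it is properly contained in $K_{D_t}$. Hence it is not a model of $D_t$, and $Z_t\subsetneq K_{D_t}^{t+1}$. Since $D_t\preceq D_{t+1}$, we get $Z_0\subsetneq\dots\subsetneq Z_n\subsetneq\Sigma$, which is impossible.

Each of the $n$ rounds evaluates the bodies of the outer clauses once. These bodies have depth at most $d-1$ and total size at most $s$. The round then takes at most $sn$ disjunctions of at most $s+1$ values. The number of gates is therefore at most
$$ns^2(3n^2)^{d-1}+s^2n^2+s\le s^2(3n^2)^d,$$
and the height is at most $n(\ell(3n)^{d-1}+\ell)+\ell\le\ell(3n)^d$. ∎

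## 6 Deep programs have no small shallow simulations

We proceed in three stages. We first write down contradictory axioms whose contradiction takes a long time to expose. We then build a program that exposes it by nested reuse of few variables. Finally we show that no small circuit can shorten this computation.

The construction has integer parameters $c\ge1$, $B\ge2$ and $w\ge2^{13}$. Put $k=6w$, $m=w^4$ and $M=Bw^{17}$. We assume throughout that
$$M^c\le2^{w/4}.\tag{3}$$
In particular $c\le w$.

### 6.1 The axioms

The axioms deny that a composition of total relations is total. Their boolean variables will be called *statements*, to distinguish them from the variables of programs. For points $o,i\in[k]$ the statements are:

- $R_{r,t}(o,i)$, for $r\in[c]$ and $0\le t\le B$, read "$i$ comes $tB^{r-1}$ steps after $o$";
- $Q_t(o,i,j)$, for $0\le t<B$ and $j\in[k+1]$, read "$i$ comes $t$ steps after $o$, and the successor of $i$ is at least $j$".

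The *axioms*, for $r\in[c]$, $0\le t<B$ and $o,i,j\in[k]$, are:

- (A1) $R_{r,0}(o,o)$
- (A2) $\neg R_{1,t}(o,i)\vee Q_t(o,i,1)$
- (A3) $\neg Q_t(o,i,j)\vee R_{1,t+1}(o,j)\vee Q_t(o,i,j+1)$
- (A4) $\neg Q_t(o,i,k+1)$
- (A5) $\neg R_{r,t}(o,i)\vee\neg R_{r-1,B}(i,j)\vee R_{r,t+1}(o,j)$, for $r\ge2$
- (A6) $\neg R_{c,B}(o,j)$

**Definition 3.** *A* schedule *consists of a partial function $\tau$ from $[k]$ to $\{0,1,2,\dots\}$, giving* times*, and a partial function $\sigma$ from $[k]$ to $[k]$. Whenever $\sigma(i)$ is defined, both $i$ and $\sigma(i)$ must have times, and $\tau(\sigma(i))=\tau(i)+1$. A schedule* decides *statements as follows.*

- *If $o$ and $i$ have times, $R_{r,t}(o,i)$ is true exactly when $\tau(i)-\tau(o)=tB^{r-1}$.*
- *If moreover $\sigma(i)$ is defined, $Q_t(o,i,j)$ is true exactly when $\tau(i)-\tau(o)=t$ and $\sigma(i)\ge j$.*

*Let $L\ge0$, and let $\rho$ assign truth values to $|\rho|\le2w$ statements. We call $\rho$* $L$-plausible *if some schedule, with all times at most $L+|\rho|$, decides these statements as $\rho$ does.*

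The empty assignment is $L$-plausible, and increasing $L$ preserves plausibility. The next lemma is an adversary strategy of the kind used for narrow resolution proofs (see [9]).

**Lemma 5.** *Let $\rho$ be $L$-plausible.*

*(a) It has an $L$-plausible extension to any set of at most $2w$ statements containing its domain.*

*(b) Every restriction of $\rho$ is $(L+2w)$-plausible.*

*(c) If $L+2w<B^c$, then $\rho$ falsifies no axiom.*

*Proof.* (a) It suffices to add one statement when $|\rho|<2w$. Restrict the schedule to what is needed for $\rho$. This leaves at most three points with times per statement. Let $o,i$ be the points of the new statement, and give time 0 to those of them that have none. At most $6w-1$ points now have times. If $\sigma(i)$ is needed and undefined, choose a point without a time as $\sigma(i)$ and give it time $\tau(i)+1$. All times are at most $L+|\rho|+1$.

(b) The same schedule works.

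(c) Axioms (A1), (A2) and (A4) follow from Definition 3 and $1\le\sigma(i)\le k$. For (A3), suppose that $Q_t(o,i,j)$ is true. If $\sigma(i)=j$ then $R_{1,t+1}(o,j)$ is true, and otherwise $Q_t(o,i,j+1)$ is true. Axiom (A5) follows by adding time differences. Falsifying (A6) requires a time of at least $B^c$. ∎

### 6.2 The programs

We give each statement $m$ copies. This is the index encoding used to obtain monotone functions from unsatisfiable formulas [7, 14].

A *cell* is a pair $(z,a)$, where $z$ is a statement and $a\in[m]$. A *selection* is a set of cells with at most one cell per statement. It is *full* if it has a cell for every statement. A *colouring* $y$ maps all cells to $\{0,1\}$. For a selection $\alpha$, we write $y(\alpha)$ for the assignment that gives $z$ the value $y(z,a)$ for each $(z,a)\in\alpha$.

The signature $\Sigma$ contains:

- a variable $b$, which signals a contradiction;
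- a variable $u(z,a)$ for each cell, which records that the cell is false;
- a variable $[A,\alpha]$ for each axiom $A$ and each selection $\alpha$ on exactly the statements of $A$.

The $Horn$ program $P_1$ has one clause for each $[A,\alpha]$ with $A$ not of type (A5):
$$[A,\alpha]\ \wedge\bigwedge_{(z,a)\in\alpha,\ z\text{ positive in }A}u(z,a)\ \to\ v.$$
Such an axiom has at most one negative literal. If it has one, $v=u(z_0,a_0)$, where $(z_0,a_0)\in\alpha$ is the cell of that literal. Otherwise $v=b$.

Now let $r\ge2$, let $z=R_{r,t}(o,i)$ with $t<B$, and let $a\in[m]$. The block $E(z,a)$ contains, for each axiom $A=\neg z\vee\neg z'\vee z''$ of type (A5) with first literal $\neg z$, and all $a',a''\in[m]$, the clause
$$[A,\{(z,a),(z',a'),(z'',a'')\}]\wedge u(z'',a'')\to u(z',a').$$
These are the inferences allowed by the hypothesis that the cell $(z,a)$ is true. Define
$$P_r=P_1\wedge\bigwedge_{z,a}\Big(\big((E(z,a)\wedge P_{r-1})\supset b\big)\to u(z,a)\Big),$$
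where $z$ ranges over the statements $R_{r,t}(o,i)$ with $t<B$, and $a$ over $[m]$. Thus a cell is declared false when its truth lets $P_{r-1}$ reach a contradiction. Our hard program is $P=P_c$.

**Lemma 6.** *Let $n=|\Sigma|$. Then $B\le n\le M/7$, the depth of $P$ is $c-1$, and $|P|\le(7n)^c$.*

*Proof.* There are at least $B$ and at most $4cBk^3$ statements, and at most $2cBk^3$ axioms. Hence $B\le n\le3cBk^3m^3=648cBw^{15}\le M/7$. The depth is clear.

Each $[A,\alpha]$ occurs in exactly one clause among those of $P_1$ and of the blocks $E(z,a)$, and this clause has size at most 4. Therefore $|P_1|\le4n$ and $|P_r|\le4n+n(|P_{r-1}|+2)\le7n|P_{r-1}|$. ∎

For a full selection $x$ and a colouring $y$, define
$$I_x=\{[A,\alpha]\mid\alpha\subseteq x\},$$
$$J_y=\{[A,\alpha]\mid y(\alpha)\text{ satisfies }A\}\cup\{u(z,a)\mid y(z,a)=0\}.$$

**Lemma 7.** *For all $x$ and $y$, we have $b\in\mathrm{cl}_P(I_x)$ and $b\notin\mathrm{cl}_P(J_y)$.*

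*Proof.* Write $u(z)$ and $E(z)$ for $u(z,a)$ and $E(z,a)$, where $(z,a)\in x$. We prove the following by induction on $r$:

($*$) For every $o$, a model $K\supseteq I_x$ of $P_r$ that contains $u(R_{r,B}(o,j))$ for all $j$ also contains $b$.

By the clauses for (A1), it is enough to show that $K$ contains $u(R_{r,t}(o,i))$ for all $t$ and $i$. We descend from $t=B$, so suppose that this holds for $t+1$.

If $r=1$, the clauses for (A4) and (A3) give $u(Q_t(o,i,j))\in K$ for $j=k+1,k,\dots,1$. The clause for (A2) then gives $u(R_{1,t}(o,i))\in K$.

If $r\ge2$, put $z=R_{r,t}(o,i)$, and let $K'\supseteq K$ be any model of $E(z)\wedge P_{r-1}$. The clauses of $E(z)$ put $u(R_{r-1,B}(i,j))$ in $K'$ for every $j$. By ($*$) for $r-1$, with $i$ in place of $o$, we get $b\in K'$. So $K$ forces $(E(z)\wedge P_{r-1})\supset b$, and $u(z)\in K$.

This proves ($*$). For $r=c$ its hypothesis is supplied by the clauses for (A6). Hence $b\in\mathrm{cl}_P(I_x)$.

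Since $b\notin J_y$, it remains to show that $J_y$ is a model of every $P_r$. Suppose that $J_y$ forces the body of the clause of $P_1$ for $[A,\alpha]$. Then $y(\alpha)$ satisfies $A$ but none of its positive literals. So $A$ has a negative literal whose cell has colour 0, and the head lies in $J_y$.

Consider next an additional rule of $P_r$, with head $u(z,a)$. If $y(z,a)=0$, the head lies in $J_y$. If $y(z,a)=1$, then $J_y$ is a model of $E(z,a)$, and by induction also of $P_{r-1}$. As $b\notin J_y$, the body is not forced. ∎

### 6.3 A lower bound on height

The next proof is a lifting argument in the line of [3, 7, 12], arranged as an application of Razborov's method of approximations [15]. We give it in full because we need to control height while keeping the number $m$ of copies much smaller than $B$.

**Lemma 8.** *Suppose that a monotone circuit with fewer than $2^w$ gates and height $h$ accepts every $I_x$ and rejects every $J_y$. Then $2w(h+1)\ge B^c$.*

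*Proof.* Suppose that $2w(h+1)<B^c$. For a node $g$ of height $h_g$, put $L_g=2w(h-h_g)$. Then $L_g\ge0$ and $L_g+2w<B^c$. If $g'$ feeds $g$, then $L_{g'}\ge L_g+2w$. All probabilities below are uniform.

*Step 1: removing exceptional colourings.* Put $\varepsilon=2^{-2w^2}$, and let $Y$ initially contain all colourings. For a gate $g$, a selection $\alpha$ with $|\alpha|\le2w$, and an assignment $\rho$ to its statements, consider
$$Y(g,\alpha,\rho)=\{y\in Y\mid g(J_y)=0,\ y(\alpha)=\rho\}.$$
While one of these sets is nonempty and has probability below $\varepsilon$, remove it from $Y$.

Each triple is used at most once. By (3), the number of pairs $(\alpha,\rho)$ is at most $(2n+1)^{2w}\le M^{2w}\le2^{w^2}$. So the removed colourings have total probability below $2^{w+w^2}\varepsilon\le2^{-w}$. From now on $Y$ is the final set. Every nonempty $Y(g,\alpha,\rho)$ has probability at least $\varepsilon$.

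Call a selection $\alpha$ with $|\alpha|\le2w$ *safe* for a node $g$ if there is no $y\in Y$ such that $g(J_y)=0$ and $y(\alpha)$ is $L_g$-plausible. Call it *minimal* for $g$ if it is safe and no proper subset is safe.

*Step 2: counting minimal selections.* Put $\kappa=m/2$. We claim that a gate $g$ has at most $\kappa^j$ minimal selections of size $j$, for $1\le j\le2w$.

Suppose that there are more. Choose an inclusion-maximal set $\alpha$ of cells contained in more than $\kappa^{j-|\alpha|}$ of them. Such a set exists because $\emptyset$ qualifies, and necessarily $|\alpha|<j$. Let $\mathcal F$ consist of the sets $\beta\setminus\alpha$, where $\beta\supseteq\alpha$ is minimal for $g$ and has size $j$. By maximality of $\alpha$, this family satisfies the hypothesis of Lemma 1 with $\ell=j-|\alpha|\le2w$.

Being a proper subset of a minimal selection, $\alpha$ is not safe. So $Y(g,\alpha,\rho)$ is nonempty for some $L_g$-plausible $\rho$, and it has probability at least $\varepsilon$.

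For each $\beta$ as above, Lemma 5(a) gives an $L_g$-plausible extension $\rho_\beta$ of $\rho$ to the statements of $\beta$. It determines a pattern on the cells of $\beta\setminus\alpha$. Since every $\beta$ is safe, no member of $Y(g,\alpha,\rho)$ extends any of these patterns. Lemma 1 now gives
$$2^{-2w^2}\le\exp(-\kappa/(16w))=\exp(-w^3/32),$$
which is false. This proves the claim.

*Step 3: choosing $x$.* A random full selection contains a given selection of size $j$ with probability $m^{-j}$. The probability that it contains a selection of size greater than $w$ that is minimal for some gate is therefore less than
$$2^w\sum_{j>w}(\kappa/m)^j=1.$$
Fix a full selection $x$ containing no such selection.

*Step 4: following the circuit.* We show by induction that each node $g$ with $g(I_x)=1$ has a safe selection $\alpha\subseteq x$ with $|\alpha|\le w$.

- For the constant 1, take $\alpha=\emptyset$.
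- An input true in $I_x$ has the form $[A,\alpha]$, with $\alpha\subseteq x$ and $|\alpha|\le3$. If it is false in $J_y$, then $y(\alpha)$ falsifies $A$. So $\alpha$ is safe by Lemma 5(c).
- Let $g=g_1\vee g_2$, with $g_1(I_x)=1$, say. A selection safe for $g_1$ is safe for $g$, since $g(J_y)=0$ implies $g_1(J_y)=0$, and $L_g\le L_{g_1}$.
- Let $g=g_1\wedge g_2$, and take $\alpha_1,\alpha_2$ from the induction hypothesis. If $y\in Y$ and $y(\alpha_1\cup\alpha_2)$ is $L_g$-plausible, then each $y(\alpha_i)$ is $L_{g_i}$-plausible by Lemma 5(b), so $g_1(J_y)=g_2(J_y)=1$. Thus $\alpha_1\cup\alpha_2$ is safe for $g$. It contains a minimal selection, which has size at most $w$ by the choice of $x$.

In particular the output $g$ has a safe selection $\alpha$ with $|\alpha|\le w$. By Lemma 5(a) there is an $L_g$-plausible assignment $\rho$ to its statements. The event $y(\alpha)=\rho$ has probability at least $2^{-w}$, so by Step 1 it contains some $y\in Y$. Safety gives $g(J_y)=1$, although the circuit rejects $J_y$. ∎

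### 6.4 The hierarchy

We now compare the two bounds on height.

**Proposition 2.** *Let $P'$ be a program of depth at most $d$, over $n'$ variables, that simulates $P$. If $(3n')^{d+1}\le B^c/w^2$, then $|P'|>2^{w/5}$.*

*Proof.* Suppose that $|P'|\le2^{w/5}$. The goal $P'\supset b$ has depth at most $d+1$, and its size $s$ satisfies $s+1\le2^{w/4}$. By Lemma 7 it is forced in every $I_x$ and in no $J_y$.

Apply Lemma 4 and set the inputs outside $\Sigma$ to 0. By (3), the number of gates is at most
$$s^2(3n')^{2(d+1)}<2^{w/2}B^{2c}\le2^w.$$
The height $h$ is at most $(w/4+1)B^c/w^2$. Since $B^c/w^2\ge1$, it follows that $2w(h+1)\le(1/2+4/w)B^c<B^c$. This contradicts Lemma 8. ∎

**Theorem 2.** *Let $e>d\ge0$ be integers and let $0<\eta<1$. There is $\delta>0$ such that, for infinitely many $n$, some program $P$ of depth $e$ and size $O(n^{e+1})$ over $n$ variables has the following property. Every program of depth at most $d$ that simulates $P$ with at most*
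$$n^{\frac{e+1}{d+1}-\eta}$$
*variables has size greater than $2^{n^\delta}$.*

*Proof.* Take $c=e+1$, an integer $q\ge(17c+3)/\eta$, and $B=w^q$. For large $w$, condition (3) holds. Lemma 6 gives the depth and size of $P$, and $w^q\le n\le w^{q+17}$. If $n'$ is within the stated bound and $w\ge3^{d+1}$, then
$$(3n')^{d+1}\le w\,n^{c-\eta}\le w^{1+(q+17)(c-\eta)}\le w^{qc-2}=B^c/w^2.$$
So Proposition 2 applies. With $\delta=1/(q+18)$ we have $w/5\ge n^\delta$ for large $w$. ∎

Taking $e=d+1$ and $\eta=1/(2d+2)$ answers our question.

**Corollary 1.** *For every $d\ge0$ there are programs of depth $d+1$, over $n$ variables and of size polynomial in $n$, whose equivalent programs of depth at most $d$ all have size $2^{n^{\Omega(1)}}$.*

The case $d=0$ of the corollary is the separation in [6]. Already in that case Theorem 2 says more: an exponential gap survives when the $Horn$ program may use $n^{2-\eta}$ variables.

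Finally we let $d$ grow with the size. Let $F_d(s)$ be the least number such that every program of size at most $s$ has an equivalent program, over the same signature, of depth at most $d$ and size at most $F_d(s)$.

**Theorem 3.** *For all sufficiently large $s$, and all $d$ with $1\le d+1\le\log s/(144\log\log s)$,*
$$2^{\,s^{1/(144(d+1))}}\le F_d(s)\le2^{\,s^{2/(d+1)}}.$$

*Proof.* Put $\lambda=s^{1/(144(d+1))}$, so that $\lambda\ge\log s$. By Theorem 1,
$$\log F_d(s)\le(2\lambda^{144}+d+3)\log s\le\lambda^{288},$$
which is the upper bound.

For the lower bound take $w=\lfloor\lambda^2\rfloor$, $c=2(d+1)$ and $B=w^{19}$. For large $s$ we have $w\ge\max\{2^{13},4\log s\}$. Hence $M^c=w^{72(d+1)}\le s\le2^{w/4}$, so (3) holds and $|P|\le s$. Moreover,
$$(3n)^{d+1}\le w^{36(d+1)}\le w^{38(d+1)-2}=B^c/w^2.$$
Proposition 2, with $n'=n$, gives $\log F_d(s)>w/5\ge\lambda$. ∎

**Corollary 2.** *Depth $\Theta(\log s/\log\log s)$ is necessary and sufficient for translating all programs of size $s$, over their own signatures, into programs of quasipolynomial size.*

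*Proof.* For $d+1=\lceil\log s/\log\log s\rceil$, Theorem 1 gives size $s^{O(\log s)}$. For a constant $\gamma\ge1$ and $d+1<\log s/(144\gamma\log\log s)$, Theorem 3 gives $\log F_d(s)>(\log s)^\gamma$. ∎

## 7 Conclusions

We have shown that the exponential gap between $Horn$ and $Horn^{\supset}$ is the first step of an infinite hierarchy, and we have determined the cost of reducing depth up to the constant in the exponent of $s$. In particular, the obstacle to learning found in [6] recurs at every level. No algorithm whose hypotheses have depth $d$ can exactly learn programs of depth $d+1$ in polynomial time, because it cannot write down its answer.

Two questions remain. The lower bound in Theorem 3 uses programs of depth $2d+1$; can a bound of the same form, uniform in $d$, be obtained from programs of depth $d+1$? And does every program of size $s$ have an equivalent program of depth $O(\log s)$ and size polynomial in $s$?
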